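# Making BBR Stable and Fair: Global Convergence Against CUBIC in the Delay-Free Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When BBR and CUBIC share a link, their sending rates can oscillate and their bandwidth shares can be far from equal. Scherrer, Perrig, and Schmid analyzed this competition with a fluid model and left open whether BBR can be made both stable and fair. One obstacle is CUBIC itself, for which this model has offered only local, single-flow stability guarantees.

We give a positive answer within their model, which has no feedback delay and treats probes as instantaneous, exact, and synchronized. Our version of BBR uses the RTT-probing step to count the BBR flows. Consider a drop-tail link with any capacity, buffer, RTTs, number of flows, and initial state. If CUBIC flows are present, all rates converge to exactly the allocation of an all-CUBIC population. Otherwise the queue empties, and the BBR flows equally share any prescribed fraction below one of the capacity.

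The proof rests on an explicit global Lyapunov function for CUBIC. This function also shows that CUBIC, alone or with a broad class of other algorithms, is globally stable on every topology with fixed RTTs and additive losses. With heterogeneous feedback delays, we prove local stability under a gain condition.

## 1 Introduction

Much of today's Internet traffic is controlled by one of two congestion-control algorithms (CCAs), BBR [4] and CUBIC [5]. Scherrer, Perrig, and Schmid [1] traced the oscillation between them to the RTT probing of BBR. The queue that remains during a probe depends on the CUBIC window. This queue sets the minimum-RTT estimate of BBR, which in turn drives the CUBIC window for the next ten seconds.

All remedies evaluated in [1] have drawbacks. Smoothing the estimate only dampens the oscillation, while BBRv2 and BBRv3 remove it but remain unfair. The authors therefore ask for a BBR version that is stable and fair. They also name global stability and feedback delay as open directions.

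The question is difficult for two reasons. First, the design goals conflict. A BBR flow must hold its share in a buffer that CUBIC keeps full, yet BBR flows by themselves should not keep a buffer full. Imitating CUBIC meets only the first goal.

Second, a guarantee for all traffic mixes must cover mixes that consist almost entirely of CUBIC flows. To our knowledge, no global stability theorem has been published for the underlying CUBIC model. Local stability is known for one CUBIC flow [3], and for one CUBIC flow against one BBR flow with a frozen estimate [1]. The classical theory of utility maximization [7] does not apply, because a CUBIC flow can raise its rate when its utility calls for a reduction.

We overcome both difficulties and make the following contributions.

**Limits of existing remedies.** Scale-free algorithms, which include those obtained by filtering the minimum-RTT estimate, cannot be fair to CUBIC within any constant factor. Algorithms that only probe individually cannot have a fair equilibrium with CUBIC without also having a full-buffer equilibrium among themselves (§3).

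**Global stability of CUBIC.** We construct a potential for the CUBIC fluid model. It proves global stability on arbitrary topologies with fixed RTTs, additive losses, and no feedback delay. It also proves global convergence of the short-term BBRv1/CUBIC dynamics of [1] for any number of flows (§5).

**A stable and fair BBR.** We define *counting BBR* (§4). On a drop-tail link with queue-dependent RTTs, it converges globally to the CUBIC-fair allocation, and it empties the queue when it runs alone. This result assumes idealized probes and no feedback delay (§6).

**Robustness.** For fixed RTTs, we extend the design to a known rate of random loss. We also prove local stability under arbitrary feedback delays if the gains are small enough relative to the RTTs (§7).

## 2 Background

We consider $N_B$ BBR flows, indexed by $i$, and $N_C$ CUBIC flows, indexed by $k$. The index $j$ ranges over all $N=N_B+N_C$ flows. Flow $j$ has sending rate $x_j>0$, RTT $\tau_j>0$, and loss rate $P_j\ge 0$.

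### 2.1 Networks

**Drop-tail model.** This is the setting of [1]. One link with capacity $C$ and buffer size $B>0$ carries the load $y=\sum_j x_j$. Its queue follows $\dot q=y-C$, confined to $[0,B]$. The RTTs are $\tau_j=\tau_j^{\mathrm p}+q/C$, with propagation delays $\tau_j^{\mathrm p}>0$. Every flow experiences the loss rate

$$p=\begin{cases}1-C/y&\text{if } q=B \text{ and } y>C,\\ 0&\text{otherwise.}\end{cases}$$

**Network model.** Flows use fixed paths in an arbitrary finite topology, and RTTs are constant. As in [2, 7], loads and losses are additive:

$$y_\ell=\sum_{j:\,\ell\in j}x_j,\qquad P_j=\sum_{\ell\in j}p_\ell(y_\ell).$$

Here $\ell\in j$ means that flow $j$ uses link $\ell$. Each $p_\ell$ is nonnegative, nondecreasing, and locally Lipschitz. Every path contains a link with $p_\ell\not\equiv0$. The main example is the *overflow loss* $p_\ell(y)=(1-C_\ell/y)^+$.

In both models, a *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the equations almost everywhere.

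### 2.2 CUBIC

A CUBIC flow stores its window $m>0$ at the last loss (written $w^{\max}$ in [1]) and the time $s\ge0$ since that loss. Its window and rate are

$$w=m+c\,(s-K)^3,\qquad K=(bm/c)^{1/3},\qquad x=w/\tau .$$

The standard parameters are $b=0.3$ and $c=0.4$. Throughout, we allow any $0<b\le 2/5$ and $c>0$. Like [1], we use the fluid model of Vardoyan, Hollot, and Towsley [3]:

$$\dot m=(w-m)\,xP,\qquad \dot s=1-s\,xP. \tag{1}$$

The flow is at rest exactly if $s=K$ and $P$ equals the *CUBIC-stabilizing loss*

$$\pi(x,\tau)=\Big(\frac{c}{b\tau}\Big)^{1/3}x^{-4/3}. \tag{2}$$

### 2.3 BBRv1

In [1], a BBRv1 flow sends at rate $\beta_ix_i^{\mathrm{btl}}$. Its bandwidth estimate $x_i^{\mathrm{btl}}$ is kept at or above a small floor $\chi\in(0,C)$ and otherwise follows

$$\dot x_i^{\mathrm{btl}}=\frac{\alpha_i x_i^{\mathrm{btl}}\,C}{\max\{C,\ y+(\alpha_i-\beta_i)x_i^{\mathrm{btl}}\}}-x_i^{\mathrm{btl}}. \tag{3}$$

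The fraction is the delivery rate of a bandwidth probe: a saturated link serves flows in proportion to their sending rates. The strengths are $\alpha_i=\min\{5/4,\,2\tau_i^{\min}/\tau_i\}$ and $\beta_i=\min\{1,\alpha_i\}$.

The estimate $\tau_i^{\min}$ is renewed every ten seconds in an *RTT-probing step*. We adopt the idealization of [1]: the BBR flows take this step simultaneously, and probes are exact, instantaneous measurements that do not disturb the network state.

## 3 Motivation

Two symmetries of the drop-tail model show what a stable and fair design must contain.

### 3.1 Scale-Free Algorithms

Call a CCA *scale-free* if its runs remain runs when all rates and volumes in its state and observations are multiplied by a common factor, with RTTs and loss rates unchanged.

Equation (3) is scale-free under every rule that derives $\alpha_i$ and $\beta_i$ from past RTTs and loss rates, provided that $\chi$ and the four-segment probing window are neglected or scaled as well. This covers the BBRv2 strengths and all three adaptations of the minimum-RTT estimate in [1].

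**Lemma 1. Unbounded Unfairness.** *For no scale-free CCA is there a constant $\Lambda$ such that, in all runs with equal RTTs on all drop-tail links, the ratio of its per-flow rate to the CUBIC per-flow rate eventually stays in $[1/\Lambda,\Lambda]$.*

*Proof.* Take any run. Multiply $C$, $B$, $q$, and the BBR rates and volumes by an integer $n$. Replace each CUBIC flow by $n$ copies. Then $y/C$ and $q/C$ are unchanged, so all RTTs and losses are unchanged, and we obtain another run. Its rate ratio is $n$ times larger at all times. Choose $n>\Lambda^2$. ∎

This symmetry explains the observation of Ware et al. [6] that the share of BBR does not depend on the number of its competitors.

### 3.2 Individual Probing

Call a CCA *solitary* if it observes only its RTT, its loss rate, and the delivery rates of probes that it sends on its own.

**Lemma 2. Full-Buffer Deadlock.** *Suppose that a solitary CCA has an equilibrium against $N_C\ge1$ CUBIC flows in which all $N$ flows have equal rates and RTTs. Then $N$ flows of that CCA alone have an equilibrium with a full buffer.*

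*Proof.* A resting CUBIC flow needs $p>0$, so $q=B$. Replace each CUBIC flow by a copy of one of the other flows. This preserves $y$ and $q$, and hence every observation. ∎

### 3.3 Conclusion

A fair design needs an absolute scale. A design that also empties the queue from every state needs more than solitary probing. BBR already has a collective action in its synchronized RTT-probing step. We keep this step and change what it measures.

## 4 Counting BBR and Its Fluid-Model Equilibrium

Counting BBR (cBBR) has a sending rate $x_i$, a *ceiling* $X_i\in(0,\infty]$, and a target utilization $\rho\in(0,1)$.

### 4.1 Rate Adaptation

A cBBR flow follows

$$\dot x_i=g_i\,x_i\,\big(\pi(x_i,\tau_i)-P_i\big), \tag{4}$$

except that it does not increase beyond $X_i$. Using the response function of the competitor is the idea of equation-based congestion control [8].

The default gain is $g_i=1/\tau_i$. In each RTT, the flow then moves to its delivery rate $x_i(1-P_i)$ plus a probing surplus $\pi x_i$. Thus $\pi$ takes the place of the fixed surplus of $1/4$ in BBR.

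Our global results hold for every *admissible* gain. This means a positive measurable function of time with the following property: for each compact subset of $(0,\infty)^N$, the gain stays between two positive constants while the rate vector lies in that subset. For example, using $g_i=1/(4\pi(x_i,\tau_i))$ on an idle link retains the exponential ramp-up of (3). The gain may also depend on a minimum-RTT estimate.

### 4.2 Joint Probe

In each RTT-probing step, all cBBR flows probe at a common rate $R$ and then at $2R$. They find $R$ by doubling a protocol constant until their probes are no longer fully delivered.

Let $y_C$ be the total CUBIC load. By proportional service, each flow observes the following ratio of probing rate to delivery rate:

$$J(R)=\frac{N_BR+y_C}{C}.$$

Consequently,

$$\frac{C}{N_B}=\frac{R}{J(2R)-J(R)},\qquad \frac{y_C}{C}=2J(R)-J(2R).$$

Each flow sets

$$X_i=\begin{cases}\rho\,C/N_B&\text{if } y_C=0,\\ \infty&\text{otherwise,}\end{cases} \tag{5}$$

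and lowers its rate to $X_i$ if necessary. CUBIC rates are always positive, so the ceiling depends only on which flows are present. The feedback from the CUBIC window through the RTT-probing step has disappeared.

The exact test for $y_C=0$ is not essential. We also analyze arbitrary constant ceilings. These cover a variant that keeps the ceiling $\rho C/N_B$ permanently, possibly with a fixed measurement error.

### 4.3 Equilibrium

On a drop-tail link with a full buffer, the RTTs are $\bar\tau_j=\tau_j^{\mathrm p}+B/C$. Inverting (2) gives the CUBIC rate at loss $p$:

$$\xi_j(p)=\Big(\frac{c}{b\bar\tau_j}\Big)^{1/4}p^{-3/4}.$$

**Lemma 3. Equilibrium Conditions.** *Let $N_C\ge1$ and let the ceilings be constant. The drop-tail model has a unique equilibrium. Its rates are $x_k=\xi_k(p^*)$ and $x_i=\min\{X_i,\xi_i(p^*)\}$, where $p^*\in(0,1)$ solves*

$$(1-p)\Big(\sum_k\xi_k(p)+\sum_i\min\{X_i,\xi_i(p)\}\Big)=C. \tag{6}$$

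*Moreover $p^*\le p^\circ$, where $p^\circ$ is the solution for infinite ceilings.*

*Proof.* CUBIC rests only if $p>0$, so the buffer is full and $(1-p)y=C$. The rates follow from (2) and (4). The left side of (6) decreases strictly from $\infty$ to $0$ on $(0,1)$ and is nondecreasing in each $X_i$. ∎

We call $(\xi_j(p^\circ))_j$ the *CUBIC-fair allocation*. It is the equilibrium that results if all $N$ flows run CUBIC.

## 5 Conditions for Convergence

### 5.1 Analysis Overview

In this section RTTs are constant. Integrating (2) gives the static utility of CUBIC,

$$U(x)=-3\Big(\frac{c}{b\tau x}\Big)^{1/3}.$$

The argument of Kelly, Maulloo, and Tan [7] requires every flow to satisfy $\frac{d}{dt}U(x)\ge P\dot x$. CUBIC violates this inequality, for example when it grows quickly after a loss although $P>\pi(x,\tau)$. We therefore replace $U$ by a function of the full CUBIC state for which the inequality always holds.

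### 5.2 A Potential for CUBIC

Let $z=s/K$ be the position of the flow on its growth curve, and let $a(z)=1+b(z-1)^3=w/m$. For $s>0$, define

$$\Phi(m,s)=-\frac{3\,h(z)}{K},\qquad h(z)=1-\int_1^z\frac{b\,(u-1)^2}{u\,a(u)}\,du. \tag{7}$$

To interpret $\Phi$, start from the utility at the plateau $s=K$ and move along the growth curve. Each relative window change is weighted by $1/s$, the loss frequency suggested by the time since the last loss.

**Theorem 1. Potential of a CUBIC Flow.** *Let $0<b\le2/5$ and let $\tau$ be constant.*

1. *We have $U(x)-\Phi=|U(x)|\,\big(a(z)^{1/3}h(z)-1\big)$. The last factor is zero at $z=1$, is positive elsewhere, and tends to $\infty$ as $z\to0$ and as $z\to\infty$.*
2. *There is a continuous function $\delta$ on $(0,\infty)$, zero at $1$ and positive elsewhere, such that under (1), for every loss rate $P\ge0$,*
$$\dot\Phi\ \ge\ P\,\dot x+\frac{\delta(z)}{K^2}.$$

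*Proof sketch.* The full proof is in Appendix A. The difference $\dot\Phi-P\dot x$ is quadratic in $P$. With (7), it splits into a square and a second quadratic. Positivity of the latter reduces to an inequality in the single variable $z$, which we verify on three intervals. ∎

### 5.3 Stability on Arbitrary Topologies

Call flow $i$ *loss-seeking* if its rate is confined to an interval $I_i$ and otherwise follows

$$\dot x_i=g_ix_i\big(\pi_i(x_i)-P_i\big)$$

with an admissible gain. The *target* $\pi_i$ must be locally Lipschitz and nonincreasing. Let $U_i$ be an antiderivative of $\pi_i$. We require one of the following:

- $I_i$ is a compact subset of $(0,\infty)$.
- $I_i=\{x\in\mathbb R:0<x\le X_i\}$ with $X_i\le\infty$, the function $U_i$ is bounded above, and $U_i(x)\to-\infty$ as $x\to0$.

A cBBR flow with a constant ceiling is loss-seeking. So is a flow in the Reno model $\dot x=1/\tau^2-x^2P/2$. With $U_k$ the static utility of CUBIC flow $k$, define

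$$\Psi(x)=\sum_jU_j(x_j)-\sum_\ell\int_0^{y_\ell}p_\ell(u)\,du .$$

**Theorem 2. Global Stability.** *Consider any number of CUBIC flows and loss-seeking flows in the network model. The function $\Psi$ has a maximizer $x^*$ subject to $x_i\in I_i$, which is unique if all targets are strictly decreasing. Whenever it is unique, the equilibrium with rates $x^*$ is Lyapunov stable, and every solution converges to it.*

*Proof sketch.* The full proof is in Appendix B. Replace each $U_k$ in $\Psi$ by $\Phi$. By Theorem 1, the resulting function has compact superlevel sets and does not decrease along solutions. Since it is bounded above, every $z_k$ tends to $1$. A flow can remain at its plateau only if $P_k=\pi(x_k,\tau_k)$. Hence every limit point maximizes $\Psi$. ∎

A cBBR flow without a ceiling contributes the same term to $\Psi$ as a CUBIC flow. Therefore, *on every topology in the network model, switching any set of CUBIC flows to cBBR without ceilings leaves the limiting rate of every flow unchanged.*

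### 5.4 Short-Term Dynamics of BBRv1

The *short-term dynamics* of [1] consist of (1) and (3) on one link with overflow loss, constant RTTs, and frozen strengths. Theorem 2 of [1] proves their local stability for one flow of each kind.

**Theorem 3. Global Convergence of Short-Term Dynamics.** *Let $N_C\ge1$. For any number of BBRv1 flows, any constant RTTs, and any frozen estimates $\tau_i^{\min}>0$, all solutions with $x_i^{\mathrm{btl}}(0)\in[\chi,C]$ converge to the same equilibrium.*

*Proof sketch.* Flows with $\alpha_i<1$ reach the floor in finite time. Appendix C shows that the others are loss-seeking, although they never measure loss. ∎

Within this model, persistent oscillation thus requires changing minimum-RTT estimates, however many flows compete.

## 6 Fairness under Convergence

We return to the drop-tail model, in which the queue and the RTTs vary. Time $0$ is an RTT-probing step, and the state just before it is arbitrary.

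**Theorem 4. Stability and Fairness of Counting BBR.** *Consider the drop-tail model with any capacity, buffer size, and propagation delays. Let any number of cBBR flows, with admissible gains and idealized probes, compete with $N_C$ CUBIC flows.*

1. *If $N_C\ge1$, every solution converges to the equilibrium with the CUBIC-fair allocation, and this equilibrium is Lyapunov stable. If the propagation delays are equal, every delivery rate tends to $C/N$.*
2. *If $N_C=0$, no loss occurs after time $0$. The queue is empty from time $B/((1-\rho)C)$ on, and every rate reaches $\rho C/N_B$ in finite time.*
3. *Replace (5) by arbitrary constant ceilings. If $N_C\ge1$, every solution converges to the equilibrium of Lemma 3. Each CUBIC flow then obtains at least its CUBIC-fair rate, and each cBBR flow obtains at least the smaller of that rate and its ceiling. If $N_C=0$ and $\sum_iX_i\le\rho C$, part 2 holds with final rates $X_i$.*

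*Proof sketch.* The full proof is in Appendix D. CUBIC eventually overflows the buffer. While the overflow lasts, RTTs are constant, and the potential confines the state to a compact set. On this set, no flow reduces its rate while the loss is below some $\theta>0$. Hence the overflow never ends, and Theorem 2 applies. Without CUBIC, the ceilings keep the load below the capacity. ∎

As an example, take the experiment setting of [1]: 100 Mbps, 40 ms propagation delay, a buffer of 1.5 bandwidth-delay products, and ten flows. With 1500-byte segments, $p^\circ\approx3\cdot10^{-4}$.

Let $\rho=0.95$. In every mix that contains CUBIC, each delivery rate tends to 10 Mbps. This remains true with permanent ceilings, because $0.95\,C/9>C/(10(1-p^\circ))$. Once the last CUBIC flow has left, the buffer is empty at most 1.2 seconds after the next probing step.

## 7 Robustness

### 7.1 Random Loss

BBR is valued for sustaining its rate under non-congestive loss. Suppose that flow $j$ suffers a constant random loss $r_j\ge0$ in addition to the congestion loss $P_j$. CUBIC reacts to the sum. Assume that a cBBR flow knows $r_i$ and compares $P_i$ with the target

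$$\pi_i(x)=\max\{\pi(x,\tau_i)-r_i,\ \varepsilon\,\pi(x,\tau_i)\},\qquad 0<\varepsilon<1 .$$

**Lemma 4. Tolerance of Random Loss.** *In the network model with overflow losses and constant ceilings, this system is globally stable. In the limit, every cBBR flow below its ceiling crosses a saturated link. Moreover, either it sends at the CUBIC rate for its RTT and total loss, or its congestion loss is at most $\varepsilon r_i/(1-\varepsilon)$.*

*Proof.* Represent $r_k$ by a private link with constant loss. The target $\pi_i$ is strictly decreasing and lies between $\varepsilon\pi$ and $\pi$, so Theorem 2 applies. Below the ceiling, $P_i=\pi_i(x_i)>0$, so a link on the path is saturated.

If the first term of the maximum is active, then $\pi(x_i,\tau_i)=P_i+r_i$. Otherwise $(1-\varepsilon)\pi\le r_i$ and $P_i=\varepsilon\pi$. ∎

### 7.2 Feedback Delay

Let $f_{j\ell}\in[0,\tau_j]$ be the delay from sender $j$ to link $\ell$. The delayed network model is

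$$y_\ell(t)=\sum_{j:\,\ell\in j}x_j(t-f_{j\ell}),\qquad P_j(t)=\sum_{\ell\in j}p_\ell\big(y_\ell(t-\tau_j+f_{j\ell})\big).$$

As in [3], the product $xP$ in (1) becomes $x_k(t-\tau_k)P_k(t)$. The simulations in [3] indicate that delay can destroy global stability even for one CUBIC flow. We therefore prove a local result.

**Theorem 5. Local Stability under Delay.** *Consider CUBIC flows and cBBR flows without ceilings in the delayed network model. Let each $p_\ell$ be smooth near the equilibrium load $y_\ell^*$. If the cBBR gains are positive constants with*

$$g_i\,\tau_i\sum_{\ell\in i}y_\ell^*\,p_\ell'(y_\ell^*)\le1, \tag{8}$$

*then the equilibrium is locally asymptotically stable.*

*Proof sketch.* The full proof is in Appendix E. To first order, CUBIC rates do not react to loss, and (8) stabilizes the remaining linear system. The delays do not affect the leading cubic term on the center manifold, which decreases a positive definite quadratic form. ∎

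On a single link with overflow loss, $y^*p'(y^*)=C/y^*<1$. The default gain $1/\tau_i$ therefore satisfies (8) for all RTTs and all traffic mixes.

## 8 Related Work

**Most relevant related work.** The joint model and the design problem come from Scherrer, Perrig, and Schmid [1], who build on the BBR model of [2] and the CUBIC model of [3]. Theorem 3 extends the short-term result of [1] to global convergence and many flows. Theorem 5 extends the local result of [3] from one flow to networks. Its proof combines the center-manifold approach of [1] with a frequency-domain argument in the style of Vinnicombe [17].

**Congestion-control models.** The function $\Psi$ is the Lyapunov function of Kelly, Maulloo, and Tan [7]. Wen and Arcak [16] interpret such arguments through passivity. Inequalities involving the product of an input and the derivative of an output appear in Angeli's counterclockwise systems [14], and a related notion is used for population games [15]. Our contribution is the function (7), which shows that CUBIC satisfies such an inequality globally.

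**Coexistence with loss-based flows.** Budzisz et al. [11] design a delay-based backoff that competes with AIMD flows and returns to low delay without them. Copa [10] and Nimbus [9] switch between a low-delay mode and a competitive mode. Nimbus estimates cross traffic from the same proportional-service identity that our joint probe uses. FRCC [12] communicates a flow count through congestion signals in order to bound unfairness among its own flows under jitter. We know of no global convergence theorem against CUBIC for these designs.

**Congestion-control fairness.** Agarwal, Arun, and Seshan [13] argue that fair CCAs need a shared mapping from congestion signals to rates. They note that one flow can be indistinguishable from several. Lemmas 1 and 2 use arguments of this kind.

## 9 Conclusion

In the fluid model of BBR/CUBIC competition, global stability, exact fairness, and an empty queue among BBR flows are compatible. Two changes suffice: a probing surplus that follows the CUBIC response function, and an RTT-probing step whose outcome does not depend on the size of the CUBIC windows. The potential behind the proof also places the CUBIC model within the global theory of utility maximization, so it can be reused for other competing algorithms.

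Our guarantees concern fluid models with persistent flows. We have not bounded the time to reach the mixed equilibrium, and we have not evaluated cBBR at the packet level. The joint probe is specified only for a single bottleneck, and it does not distinguish CUBIC from unresponsive traffic. Probes of positive duration, time-varying measurement noise, and imperfect synchronization remain to be analyzed.

## Appendix A. Proof of Theorem 1: Potential of a CUBIC Flow

We abbreviate $\sigma=z-1$, $a=a(z)$, and $h=h(z)$. Note that $a\ge1-b>0$, $a'=3b\sigma^2$, and $h'=-b\sigma^2/(za)$.

### A.1 Derivative of the Potential

Let $v=KxP\ge0$. From (1), we obtain

$$\dot K=\frac{b\sigma^3v}{3},\qquad K\dot z=1-\frac{vz(a+2)}{3}. \tag{9}$$

Since $x=ma/\tau$ and $K\dot m/m=b\sigma^3v$, it follows that

$$\frac{\dot x}{x}=\frac{\dot m}{m}+\frac{a'\dot z}{a}=\frac{b\sigma^2}{aK}\big(3-v(a+2z)\big). \tag{10}$$

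Therefore

$$P\dot x=\frac{b\sigma^2}{aK^2}\big(3v-v^2(a+2z)\big),$$

$$\dot\Phi=\frac{3h\dot K}{K^2}-\frac{3h'\dot z}{K}=\frac{b\sigma^2}{aK^2}\Big(a\sigma hv+\frac3z-v(a+2)\Big).$$

With $L=1+a(1-\sigma h)$, subtraction gives

$$\dot\Phi-P\dot x=\frac{b\sigma^2}{aK^2}\Big[\frac{2(1-vz)^2}{z}+\Big(\frac1z-Lv+av^2\Big)\Big].$$

For $v\ge0$, the inner parenthesis is at least $1/z-(L^+)^2/(4a)$. Part 2 thus holds with

$$\delta(z)=\frac{b\sigma^2}{a}\Big(\frac1z-\frac{(L^+)^2}{4a}\Big),$$

provided that

$$L<2\sqrt{a/z}\qquad\text{for all } z>0,\ z\ne1. \tag{11}$$

### A.2 Proof of Inequality (11)

Let $\eta=\sqrt z$. We use the identity

$$\frac2\eta-(2-\sigma)=\frac{(\eta-1)^2(\eta+2)}{\eta}. \tag{12}$$

**Case $0<z<1$.** Put $t=1-z$ and $e=1-a=bt^3$. For $u\in[z,1]$, we have $a(u)\ge a$, $(1-u)^2\le t^2$, and $1/u\le1/(\eta\sqrt u)$. Hence

$$ah\le a+\frac{2bt^2(1-\eta)}{\eta}.$$

Inserting this into $L=1+a+tah$ gives

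$$L\le2+t-e(1+t)+\frac{2e(1-\eta)}{\eta}.$$

We multiply by $\eta$ and use (12) together with $1+t=2-\eta^2$:

$$\eta L\le2-(1-\eta)^2(2+\eta)+e\,(2-4\eta+\eta^3).$$

Since $2\sqrt a\ge2-2e$, it suffices to show that

$$e\,(4-4\eta+\eta^3)<(1-\eta)^2(2+\eta).$$

Now $e=b(1-\eta)^3(1+\eta)^3$. The left side divided by $(1-\eta)^2$ is therefore

$$b\cdot(1-\eta)(1+\eta)^2\cdot(4-4\eta^2+\eta^3+\eta^4)\le\frac25\cdot\frac{32}{27}\cdot4<2,$$

as required.

**Case $1<z\le2$.** Put $e=a-1=b\sigma^3\le2/5$. Since $u\,a(u)\ge1$ for $u\ge1$, we have $h\ge1-e/3$. Thus

$$L\le2-\sigma+e\Big(1-\sigma+\frac{\sigma(1+e)}{3}\Big)\le2-\sigma+e.$$

The right side of (12) equals $\sigma^2(\eta+2)/(\eta(\eta+1)^2)$. The coefficient of $\sigma^2$ decreases in $\eta$ and equals $\sqrt2-1>2/5$ at $\eta=\sqrt2$. The right side of (12) therefore exceeds $e$, and $L<2/\eta\le2\sqrt a/\eta$.

**Case $z>2$.** The previous case gives $h(2)\ge13/15$. For $u\ge2$, the integrand in (7) is at most $1/(u(u-1))$. Hence

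$$h\ge\frac{13}{15}-\ln2+\ln\Big(1+\frac1\sigma\Big)\ge0.17+\ln\Big(1+\frac1\sigma\Big). \tag{13}$$

As $\sigma\ln(1+1/\sigma)\ge\ln2$ for $\sigma\ge1$, we obtain $\sigma h\ge0.17\sigma+0.69$.

If $\sigma h\ge1$, then $a\ge1$ gives $L\le2-\sigma h\le1.48-0.17z$. By the AM–GM inequality,

$$0.17z+\frac2\eta\ge3\cdot0.17^{1/3}>1.5.$$

Thus $L<2/\eta\le2\sqrt a/\eta$.

If $\sigma h<1$, then $\sigma<2$, so $z<3$ and $1\le a\le4.2$. Also $\sigma h\ge0.86$, so

$$\frac{L}{\sqrt a}\le\frac1{\sqrt a}+0.14\sqrt a.$$

This bound is convex in $\sqrt a$ and is at most $1.14$ at both ends of the range. Finally, $1.14<2/\sqrt3<2/\eta$. This proves (11).

### A.3 Comparison with the Static Utility

Since $x\tau=ma$, we have $U(x)=-3/(Ka^{1/3})$. This gives the identity in part 1.

The function $h-a^{-1/3}$ vanishes at $z=1$, and its derivative is

$$\frac{b\sigma^2}{a}\Big(a^{-1/3}-\frac1z\Big).$$

This derivative has the sign of

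$$z^3-a=\sigma\big((1-b)\sigma^2+3z\big),$$

which is the sign of $\sigma$. Hence $a^{1/3}h>1$ for $z\ne1$.

As $z\to0$, the integral in (7) diverges, so $h\to\infty$ while $a\ge1-b$. As $z\to\infty$, we have $a\to\infty$ and $h\ge0.17$ by (13). ∎

## Appendix B. Proof of Theorem 2: Global Stability

### B.1 Equilibrium

Every $U_j$ is bounded above, and every link contributes a nonpositive term to $\Psi$. On a superlevel set of $\Psi$, each individual term is therefore bounded below.

The bounds on $U_j$, or the compactness of $I_i$, keep all rates away from zero. The bounds on the link terms keep all rates bounded, because each path has a link whose integral tends to infinity. The superlevel sets of $\Psi$ are thus compact, and a maximizer exists.

The function $\Psi$ is concave, and it is strictly concave if all targets are strictly decreasing. Let

$$e_i=\mathrm{proj}_i\big(x_i+\pi_i(x_i)-P_i\big)-x_i,$$

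where $\mathrm{proj}_i$ projects onto the closure of $I_i$. By concavity, $x$ maximizes $\Psi$ exactly if

$$P_k=\pi(x_k,\tau_k)\ \text{ for all }k,\qquad e_i=0\ \text{ for all }i. \tag{14}$$

Together with $z_k=1$, these are also the equilibrium conditions. From now on, we assume that the maximizer is unique.

### B.2 Lyapunov Function

Since $\dot s_k=1$ at $s_k=0$, we have $s_k>0$ at all positive times. We may thus start in the domain of

$$V=\sum_k\Phi(m_k,s_k)+\sum_iU_i(x_i)-\sum_\ell\int_0^{y_\ell}p_\ell(u)\,du.$$

By part 1 of Theorem 1,

$$V=\Psi(x)-\sum_k|U_k(x_k)|\,\big(a(z_k)^{1/3}h(z_k)-1\big)\le\Psi(x).$$

On a superlevel set of $V$, the rates therefore lie in a compact set. Each term of the last sum is then bounded, so each $z_k$ lies in a compact subset of $(0,\infty)$. The pair $(x_k,z_k)$ determines $(m_k,s_k)$ continuously. Hence $V$ has compact superlevel sets, and the equilibrium is its only maximizer.

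The derivative of the link sum is $\sum_jP_j\dot x_j$. Moreover,

$$(\pi_i-P_i)\,\dot x_i\ge g_ix_ie_i^2.$$

Indeed, $|e_i|\le|\pi_i-P_i|$ always holds, and $e_i=0$ when the flow is held at an endpoint of $I_i$. Part 2 of Theorem 1 now gives, almost everywhere,

$$\dot V\ge\sum_k\frac{\delta(z_k)}{K_k^2}+\sum_ig_ix_ie_i^2\ge0. \tag{15}$$

The superlevel sets are therefore forward invariant. They shrink to the equilibrium, which proves Lyapunov stability.

### B.3 Convergence

Fix a solution. It stays in a compact set, so the gains lie between positive constants and the state is Lipschitz in time. Every continuous function of the state is then uniformly continuous in time.

We use Barbalat's lemma: a uniformly continuous function whose integral over $[0,t]$ has a finite limit as $t\to\infty$ tends to zero. Since $V$ is bounded above, (15) yields $\delta(z_k)\to0$ and $e_i\to0$. In particular, $z_k\to1$.

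By (9), $\dot z_k$ is a continuous function of the state. Its integral converges because $z_k$ does, so $\dot z_k\to0$ as well. Equation (9) then gives $K_kx_kP_k\to1$.

At every limit point we thus have $z_k=1$ and $K_kx_kP_k=1$, which together mean $P_k=\pi(x_k,\tau_k)$. Every limit point satisfies (14) and is therefore the equilibrium. ∎

## Appendix C. Proof of Theorem 3: Short-Term Dynamics

### C.1 Low Probing Strength: $\alpha_i<1$

Above the floor, (3) gives $\dot x_i^{\mathrm{btl}}\le-(1-\alpha_i)x_i^{\mathrm{btl}}$. The estimate reaches $\chi$ in finite time and stays there. Afterwards, the flow is trivially loss-seeking with $I_i=\{\beta_i\chi\}$.

### C.2 High Probing Strength: $\alpha_i\ge1$

Here $\beta_i=1$ and $x_i=x_i^{\mathrm{btl}}$. The interval $I_i=[\chi,C]$ is invariant because delivery rates do not exceed $C$. Define

$$Y_i=C+(\alpha_i-1)(C-x_i),\qquad \pi_i(x_i)=1-\frac{C}{Y_i}.$$

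Equation (3) becomes

$$\frac{\dot x_i}{x_i}=\min\Big\{\alpha_i-1,\ \frac{Y_i-y}{y+(\alpha_i-1)x_i}\Big\}. \tag{16}$$

If $y\ge C$, the second term is the minimum, and $\pi_i-p=C(Y_i-y)/(Y_iy)$. The gain is then

$$g_i=\frac{Y_i\,y}{C\,\big(y+(\alpha_i-1)x_i\big)},$$

which is positive and continuous.

If $y<C$ and $\alpha_i>1$, then $p=0$ and $C-x_i>y_C$. On a compact set of positive rate vectors, $y_C$ is bounded away from zero, and hence so are $Y_i-C$ and $Y_i-y$. Both (16) and $\pi_i$ then lie between positive constants, and so does their ratio $g_i$.

If $y<C$ and $\alpha_i=1$, both (16) and $\pi_i-p$ vanish, and we take $g_i=1$. In all cases the gain is admissible, so the flow is loss-seeking.

### C.3 Uniqueness

Since $N_C\ge1$, condition (14) implies $p>0$ at every maximizer of $\Psi$. Flows with $\alpha_i=1$ have $\pi_i\equiv0$ and are therefore at $\chi$ in every maximizer. In the remaining free coordinates, $\Psi$ is strictly concave. The maximizer is thus unique, and Theorem 2 applies. ∎

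## Appendix D. Proof of Theorem 4: Stability and Fairness

Rule (5) yields constant ceilings. They are infinite if $N_C\ge1$ and equal to $\rho C/N_B$ if $N_C=0$. It therefore suffices to treat arbitrary constant ceilings.

### D.1 Competition with CUBIC

**Overflow begins.** Suppose that $p=0$ at all times. Then each $m_k$ is constant and $s_k\to\infty$, so $w_k\to\infty$. RTTs are at most $\bar\tau_k$, so $y\to\infty$ and the buffer fills. This contradicts $p=0$.

Hence there is a time $t_0$ with $q=B$ and $y>C$. These conditions persist on a short interval, so we may take $t_0>0$. Then $s_k(t_0)>0$ for all $k$.

**Overflow never ends.** Let $[t_0,t_1)$ be the maximal interval on which $y>C$. On this interval $q=B$, so the solution obeys the network model with one link, overflow loss, and RTTs $\bar\tau_j$. By (15), it stays in the compact set $\Omega=\{V\ge V(t_0)\}$.

Choose $\theta\in(0,p(t_0))$ such that, throughout $\Omega$ and for all $k$ and $i$,

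$$\theta\le\frac{3}{x_kK_k\,\big(a(z_k)+2z_k\big)},\qquad \theta\le\pi(x_i,\bar\tau_i).$$

This is possible because the right sides are positive and continuous.

By (10) and (4), every rate has a nonnegative derivative at almost every time with $p<\theta$. The loss is an increasing function of $y$, so it cannot fall below $\theta$ on $[t_0,t_1)$. Thus $y\ge C/(1-\theta)$ on this interval. By continuity, $t_1$ cannot be finite.

**Limit.** Theorem 2 applies from time $t_0$ on and gives convergence to the equilibrium of Lemma 3. The comparisons in part 3 follow from $p^*\le p^\circ$, since each $\xi_j$ is decreasing.

With infinite ceilings, $p^*=p^\circ$. If the propagation delays are also equal, all limiting rates are equal, and (6) gives the delivery rate $C/N$.

**Stability.** Near the equilibrium, $y-C$ is bounded below by a positive constant, and all derivatives are bounded. A solution that starts close enough therefore fills the buffer within time $O(B-q(0))$, during which its state moves by $O(B-q(0))$. The Lyapunov stability in Theorem 2 applies from then on.

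### D.2 Absence of CUBIC

If $\sum_iX_i\le\rho C$, then $y\le\rho C$ after time $0$. No loss occurs, and a nonempty queue shrinks at rate at least $(1-\rho)C$. This gives the stated draining time.

By (4), each rate is nondecreasing and stays in the compact interval $[x_i(0),X_i]$. Its derivative is bounded below by a positive constant until it reaches $X_i$, which therefore happens in finite time. ∎

## Appendix E. Proof of Theorem 5: Local Stability under Delay

We use the center-manifold reduction for smooth retarded functional differential equations [18, 19]. If the linearization at an equilibrium has no characteristic root with positive real part, there is a locally invariant, locally attracting $C^2$ manifold tangent to the generalized eigenspace of the roots on the imaginary axis. The equilibrium is asymptotically stable if it is asymptotically stable on this manifold.

In this appendix, coefficients are evaluated at the equilibrium, $\Delta$ denotes deviations from it, and $\pi_j'=\partial_x\pi(x_j^*,\tau_j)<0$.

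### E.1 Linearized Dynamics

Let $\mu_k=m_k/\tau_k-x_k^*$. The difference $w_k-m_k$ vanishes to third order at the equilibrium. The linearization therefore has $\dot\mu_k=0$ and $\Delta x_k=\mu_k$.

The variable $\Delta s_k$ has coefficient $-1/s_k^*$ in its own equation and enters no other equation. The cBBR rates satisfy

$$\Delta\dot x_i=-d_i\,\Delta x_i-g_ix_i^*\,\Delta P_i,\qquad d_i=-g_ix_i^*\pi_i'>0.$$

The system is block triangular. Its characteristic roots are $0$ with multiplicity $N_C$, the numbers $-1/s_k^*$, and the roots of the cBBR block with $\mu=0$.

Suppose that this block has a solution $\Delta x_i=u_ie^{\zeta t}$ with $u\ne0$ and $\operatorname{Re}\zeta=0$. Define

$$\hat y_\ell=\sum_{i:\,\ell\in i}e^{-\zeta f_{i\ell}}u_i,\qquad n_i=\sum_{\ell\in i}p_\ell'\,e^{\zeta f_{i\ell}}\hat y_\ell,\qquad E_i=\frac{e^{-\zeta\tau_i}}{\tau_i(\zeta+d_i)}.$$

Then $u_i=-g_ix_i^*\tau_iE_in_i$, so $n\ne0$. With $\varphi=|\zeta|\tau_i$, we have

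$$\operatorname{Re}E_i=\frac{d_i\tau_i\cos\varphi-\varphi\sin\varphi}{(d_i\tau_i)^2+\varphi^2}>-1.$$

For $\varphi\le1$, this follows from $\cos\varphi>0$ and $\varphi\sin\varphi\le\varphi^2$. For $\varphi>1$, it follows from $|E_i|<1$. Consequently,

$$Q:=\sum_\ell p_\ell'|\hat y_\ell|^2=\operatorname{Re}\sum_i\bar n_iu_i<\sum_ig_ix_i^*\tau_i|n_i|^2 .$$

On the other hand, the Cauchy–Schwarz inequality and (8) give

$$\sum_ig_ix_i^*\tau_i|n_i|^2\le\sum_ix_i^*\sum_{\ell\in i}\frac{p_\ell'|\hat y_\ell|^2}{y_\ell^*}\le Q.$$

This contradiction excludes roots on the imaginary axis.

The same argument applies when all $p_\ell'$ are multiplied by a factor in $[0,1]$. Roots in the closed right half-plane are uniformly bounded and depend continuously on this factor. At factor zero, the roots are $-d_i<0$. Hence all roots of the cBBR block have negative real part.

### E.2 Center-Manifold Dynamics

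If $N_C=0$, the proof is complete. Otherwise, let $H=-\nabla^2\Psi(x^*)$, which is positive definite. For constant deviations,

$$(H\Delta x)_j=\Delta P_j-\pi_j'\,\Delta x_j.$$

Each vector $\mu$ determines exactly one constant solution of the linearization. Its cBBR rates solve $(H\Delta x)_i=0$. It follows that $(H\Delta x)_k=(S\mu)_k$, where $S$ is the positive definite Schur complement obtained from $H$ by eliminating the cBBR coordinates.

The equation for $s_k$ and the definition of $K_k$ give

$$\frac{\Delta s_k}{s_k^*}=-\frac{\mu_k}{x_k^*}-\frac{\Delta P_k}{P_k^*},\qquad \frac{\Delta K_k}{K_k^*}=\frac{\mu_k}{3x_k^*}.$$

Since $\pi_k'=-4P_k^*/(3x_k^*)$, we obtain

$$\Delta z_k=-\frac{4\mu_k}{3x_k^*}-\frac{\Delta P_k}{P_k^*}=-\frac{(S\mu)_k}{P_k^*}.$$

These constant solutions form a space of dimension $N_C$, which is the whole center eigenspace. The center manifold can therefore be parametrized by the current value of $\mu$. On it, the history differs from the corresponding constant solution by $O(|\mu|^2)$.

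Substituting into $\dot m_k=b\,m_k(z_k-1)^3\,x_k(t-\tau_k)P_k(t)$ yields

$$\dot\mu_k=-\gamma_k(S\mu)_k^3+O(|\mu|^4),\qquad \gamma_k=b\,(x_k^*/P_k^*)^2>0.$$

Hence

$$\frac{d}{dt}\,\mu^{\top}S\mu=-2\sum_k\gamma_k(S\mu)_k^4+O(|\mu|^5).$$

Since $S$ is invertible, this derivative is negative for all small $\mu\ne0$. The equilibrium is asymptotically stable on the center manifold, and therefore in the full delayed system. ∎
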